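# Brenier ranks on quasi-uniform grids and the exact separation rate of their Wasserstein test in dimension $d\ge5$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boeckel, Spokoiny and Suvorikova proposed a pivotal two-sample test which transports the pooled sample to a fixed grid and computes the 2-Wasserstein distance between the images of the two samples. We determine its worst-case separation rate over absolutely continuous laws on the unit ball of $\mathbb R^d$. For $d\ge5$, comparable sample sizes with sum $N$, and every quasi-uniform grid in a convex body, the rate is exactly $N^{-1/(3d)}$. The main result is the lower bound. For each such grid and large $N$ there are smooth alternatives at a distance of this order against which the power is below any prescribed level. Their ranks are better mixed than under the null, by a constant factor.

## 1. Introduction

Since Wilcoxon (1945), ranks have been the standard way to make a two-sample test independent of the unknown null law. Optimal transport extends this device to $\mathbb R^d$; see Chernozhukov et al. (2017) and Hallin et al. (2021). This paper determines how much power is lost by one of the first tests built in this way.

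Let $X_1,\dots,X_n\sim\mu_X$ and $Y_1,\dots,Y_m\sim\mu_Y$ be independent, with absolutely continuous laws, and let $N=n+m$. The problem is to test
$$H_0:\mu_X=\mu_Y\quad\text{against}\quad H_1:\mu_X\ne\mu_Y .$$
Fix a compact convex set $\Omega\subset\mathbb R^d$ with non-empty interior, for instance the unit ball.

**Definition 1.1 (Quasi-uniform grid).** A set $\mathcal U\subset\Omega$ of $N$ points is *$K$-uniform* if its points are at least $K^{-1}N^{-1/d}$ apart and every point of $\Omega$ is within $KN^{-1/d}$ of $\mathcal U$.

**Definition 1.2 (Brenier ranks).** Let $Z_1,\dots,Z_N$ be the pooled sample. Its ranks are given by the a.s. unique bijection $F_{nm}$ onto $\mathcal U$ that maximises $\sum_i\langle Z_i,F_{nm}(Z_i)\rangle$.

With $\mu^n_X,\mu^m_Y$ the empirical measures, Boeckel, Spokoiny and Suvorikova (2018) reject $H_0$ when
$$D_{nm}=W_2\big(F_{nm}\#\mu_X^n,\;F_{nm}\#\mu_Y^m\big)$$
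reaches $z_\alpha^{nm}$, a $(1-\alpha)$-quantile of its null law. They bound the type II error through a lower estimate of $D_{nm}$ that is linear in $\Delta=W_2(\mu_X,\mu_Y)$. The estimate contains a Glivenko–Cantelli remainder whose rate they leave open. We ask which values of $\Delta$ the test detects uniformly over laws on the unit ball. For $d\ge5$, comparable $n,m$ and every $K$-uniform grid, the threshold is
$$\Delta\asymp N^{-1/(3d)} .$$

Later work on transport ranks proves consistency (Ghosal and Sen, 2022; Deb and Sen, 2023) and Pitman efficiency bounds (Deb, Bhattacharya and Sen, 2021) for other statistics. Ghosh et al. (2026) report a loss of power in growing dimension. For Wasserstein tests on the raw data, separation rates are discussed by Chewi, Niles-Weed and Rigollet (2024), Tran and Schreuder (2025), and Maillard and Saumard (2026). Jurečková and Kalina (2012) stress that multivariate rank tests may be biased in finite samples. We know of no earlier matching bounds for $D_{nm}$.

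The closest work is Carlier, Delalande and Mérigot (2024). They show that the push-forward by the gradient of a convex Lipschitz function is $\frac13$-Hölder in $W_2$ at measures with bounded density, and that this exponent is sharp. Our upper bound is a discrete version of their argument, and the signal in our alternatives imitates their Example 1.4.

That example alone gives no lower bound of this order for the test. Under the null, $D_{nm}$ concentrates tightly, so a signal that raises it by any fixed fraction is detected. The main work is to compensate for the signal. We show that on every $K$-uniform grid a suitable alternative *lowers* the statistic by a fixed fraction.

Section 2 gives two properties of the ranks, and Section 3 states the results. Section 4 describes the alternatives. The proofs are in the Appendix.

## 2. Brenier ranks

Throughout, $d\ge5$, the grid is $K$-uniform, and $n,m\ge N/K$. The constants $c,C>0$ depend only on $d,\Omega,K$ unless stated otherwise. All asymptotic statements are uniform over such grids and sample sizes.

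Under $H_0$ the ranks of the first sample form a uniformly random $n$-subset of $\mathcal U$. We write $\mathbb E_0$ for the corresponding mean.

**Lemma 2.1 (Null law).** We have $\mathbb E_0D_{nm}^2\le CN^{-2/d}$ and $\operatorname{Var}_0D_{nm}^2\le C/N$. Hence, for fixed $\alpha\in(0,1)$,
$$(z^{nm}_\alpha)^2=\mathbb E_0D_{nm}^2+o(N^{-2/d}).$$

The next inequality is deterministic. It needs neither a Glivenko–Cantelli theorem nor continuity of the Brenier map.

**Lemma 2.2 (Cube-root inequality).** If all observations lie in the unit ball, then
$$W_2(\mu_X^n,\mu_Y^m)\le C\,(D_{nm}+N^{-1/d})^{1/3}.$$

## 3. Non-parametric testing

**Theorem 3.1 (Upper bound on the type II error).** For every $\alpha\in(0,1)$ there is $C_\alpha$ with the following property. If $\mu_X,\mu_Y$ are absolutely continuous laws on the unit ball and $\Delta=W_2(\mu_X,\mu_Y)\ge C_\alpha N^{-1/(3d)}$, then
$$\mathbb P\big(D_{nm}\le z_\alpha^{nm}\big)\le2\exp(-cN\Delta^4).$$

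**Theorem 3.2 (Lower bound on the type II error).** Let $d\ge5$ and $\alpha,\beta\in(0,1)$. There are $c_*>0$ and $N_0$, depending only on $d,\Omega,K,\alpha,\beta$, such that the following holds. For $N\ge N_0$, $n,m\ge N/K$ and every $K$-uniform grid, there are laws $\mu_X,\mu_Y$ with smooth positive densities on the closed unit ball such that
$$W_2(\mu_X,\mu_Y)\ge c_*N^{-1/(3d)},\qquad \mathbb P\big(D_{nm}\le(1-c_*)z_\alpha^{nm}\big)\ge1-\beta .$$

Thus, in the worst case, the test needs of order $\Delta^{-3d}$ observations to detect a distance $\Delta$. Any estimate $D_{nm}\ge c\Delta-r(N)$ that holds with probability bounded away from zero, uniformly over laws on the ball, must have $r(N)$ of order at least $N^{-1/(3d)}$.

For comparison, the permutation test based on $W_2(\mu_X^n,\mu_Y^m)$ needs at most of order $\Delta^{-d}$ observations, by Lemmas B.1 and B.4. Passing to ranks therefore at least cubes the order of the worst-case sample size.

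The alternatives depend on $N$ and on the grid, and $c_*$ comes from a compactness argument. We do not treat $d\le4$, or grids with very close points such as i.i.d. grids.

## 4. Description of the alternatives

The intuition is as follows. Suppose that the first sample has an excess of mass $t$ on one side of a gap in the support. Then $W_2^2\gtrsim t$. In rank space the excess can be confined to a slab of width $t$, where undoing it costs about $t^3$. For $t\asymp N^{-2/(3d)}$ this is the order of the null value $N^{-2/d}$. We recover this cost elsewhere, through order $N$ small local changes of the two laws.

### Units

Assume $0\in\Omega$ and put $k=N^{1/d}$ and $\Gamma=k\,\mathcal U$. Write $[A]=\sum_{u\in A}\delta_u$, and let $\mathcal T$ be the optimal quadratic transport cost between measures of equal mass. A *colouring* $\varepsilon\in\{\pm1\}^\Gamma$ has $n$ plus signs, which mark the ranks of the first sample. Put
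$$H(\varepsilon)=\mathcal T\Big(\tfrac Nn[\varepsilon=1],\tfrac Nm[\varepsilon=-1]\Big)=Nk^2D_{nm}^2,\qquad h_0=\mathbb E_0H\le CN .$$
A cube $Q$ has centre $c_Q$. We write $\Gamma_Q=\Gamma\cap Q$ and $M_Q=|\Gamma_Q|$.

### A tree of cubes

Let $R<L$ be large powers of two that do not depend on $N$. Let $\Lambda\asymp k$ be a power of two such that every translate of the partition into cubes of side $\Lambda$ has three consecutive cubes $Q_0,Q_-,Q_+$ inside $k\Omega$. Put $L_1=L$ and $L_{s+1}=L_s^{40}$, and let $L_{\bar s}$ be the last term below $\Lambda$.

Translate the system of dyadic cubes so that no grid point lies on a face and the following hold.

* **(M1)** For each $s\le\bar s$, at most $NL_s^{-9/8}$ grid points lie within $L_s^{-1/4}$ of the faces of the cubes of side $L_s$.
* **(M2)** At most $CNL^{-1/40}$ grid points lie within $L^{-1/40}$ of the faces of the cubes of side $R$.

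For large $L$, a uniformly random translation does this with positive probability, by Markov's inequality.

The *roots* are the cubes of side $\Lambda$ that meet $\Gamma$. Divide $Q_0$ successively into cubes of sides $L_{\bar s},\dots,L_1$, and call the last ones *blocks*. Divide $Q_\pm$ once, into cubes of side $\ell$. Here $\ell$ is the power of two in $(bk^{1/3}/2,\,bk^{1/3}]$, and $b\le1$ is a small constant. The undivided cubes are the *leaves*.

### Weights and signal

Give the leaves independent Gamma variables $\zeta_Q$ of shape $M_Q$ and scale one, and put $\omega_Q=\zeta_Q/\sum\zeta$. Each observation chooses the leaf $Q$ with probability $\omega_Q$, with the following exception.

The leaves along the common face of $Q_-$ and $Q_+$ form adjacent pairs $Q\subset Q_-$, $Q'\subset Q_+$. For such a pair put $\vartheta=\min(\omega_Q,\omega_{Q'})$ and use the probabilities
$$\big(\omega_Q+\tfrac mN\vartheta,\ \omega_{Q'}-\tfrac mN\vartheta\big)\ \text{ for the }X_i,\qquad\big(\omega_Q-\tfrac nN\vartheta,\ \omega_{Q'}+\tfrac nN\vartheta\big)\ \text{ for the }Y_i .$$
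If $N_A$ counts the observations in a union $A$ of leaves, then
$$\mathbb EN_A=M_A,\qquad\operatorname{Var}N_A\le2M_A.\tag{4.1}$$
Until Section A.7, probabilities in this model include the randomness of $\zeta$.

### Marks, switches and windows

Each observation also carries an independent *mark* in $\mathbb R^d$. By default all marks have the same smooth compactly supported density.

A block $Q$ may be given a *switch* $(I,p,q)$, where $I$ is an interval and $p,q$ are smooth compactly supported densities. If $\zeta_Q\in I$, the marks in $Q$ have density $p$ for the first sample and $q$ for the second.

Observations are assigned to $\Gamma$ from the top down.

1. Split $\Gamma$ among the roots into *windows* $V_Q$ with $|V_Q|=N_Q$, minimising $\sum_Q\sum_{u\in V_Q}|u-c_Q|^2$.
2. Split each window among the children of its cube by the same rule.
3. In each leaf, assign the marks optimally to the window.

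Ties are broken by an arbitrarily small generic move of the centres (Lemma B.5). Section A.7 realises the resulting colouring by Brenier ranks. The windows do not depend on the switches.

**Lemma 4.1 (Price of the signal).** Without switches, $\mathbb E|H-h_0|\le(Cb^{3/2}+o(1))N$.

**Lemma 4.2 (Gain from one switch).** Given $\beta>0$, there are $R$, $L$ and $g>0$, independent of $b$, such that the following holds for all large $N$ and all $h\in\mathbb R$. Suppose that at most half of the blocks have switches, that $\mathbb EH\le h_0+N$, and that $\mathbb P(H>h)\ge\beta$. Then a switch on one more block lowers $\mathbb E(H-h)_+$ by at least $g$.

**Algorithm 1 (Choice of the switches).**

1. Take a constant $\delta\in(0,1]$ such that $2\delta N/g$ is less than half the number of blocks, which is of order $N/L^d$. Put $h=h_0-\delta N$.
2. By Lemma 4.1, take $b$ so small that $\mathbb E(H-h)_+\le2\delta N$ without switches.
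3. While $\mathbb P(H>h)\ge\beta$, add a switch given by Lemma 4.2.

At every stage $\mathbb EH\le h+2\delta N\le h_0+N$. There are at most $2\delta N/g$ steps, so Lemma 4.2 applies throughout. The algorithm stops with
$$\mathbb P(H>h_0-\delta N)<\beta.\tag{4.2}$$

## Appendix A. Proofs

A ball of radius $\rho\ge1$ contains at most $C\rho^d$ points of $\Gamma$. It contains at least $c\rho^d$ if its centre is in $k\Omega$ and $C\le\rho\le\operatorname{diam}(k\Omega)$. The condition $d\ge5$ is used in the form $\rho^{2-d/2}\le\rho^{-1/2}$ for $\rho\ge1$. In particular, $k^2\sqrt N\le Nk^{-1/2}$.

### A.1. The null law and the upper bound

*Proof of Lemma 2.1.* Under the null, the two measures defining $H$ give a cube $Q$ masses that differ by at most $C\sqrt{M_Q}$ in mean. Lemma B.1 gives
$$h_0\le CN+C\sum_{l\text{ dyadic}}l^2(k/l)^dl^{d/2}\le CN.$$
Exchanging two signs changes $H$ by at most $Ck^2$. Revealing the signs one at a time therefore gives a martingale with increments at most $Ck^2$. Hence $\operatorname{Var}_0H\le CNk^4=o(N^2)$. The last claim follows from Chebyshev's inequality. ∎

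*Proof of Lemma 2.2.* Let $Z_u$ be the observation with rank $u\in\mathcal U$. By duality there is a convex 1-Lipschitz function $\psi(x)=\max_i(\langle Z_i,x\rangle-v_i)$ with $Z_u\in\partial\psi(u)$ for all $u$. For $1/k\le\eta\le C$, separation of the grid and Lemma B.2 give
$$\frac1N\sum_u\operatorname{diam}\big(\partial\psi(B(u,\eta))\big)^2\le C\int_{B(0,C)}\operatorname{diam}\big(\partial\psi(B(x,2\eta))\big)^2dx\le C\eta .$$
Pull the optimal plan for $D_{nm}$ back to the observations. Pairs whose ranks are at least $\eta$ apart have mass at most $D_{nm}^2/\eta^2$. Hence $W_2^2(\mu_X^n,\mu_Y^m)\le C\eta+4D_{nm}^2/\eta^2$. Take $\eta=(D_{nm}+1/k)^{2/3}$. ∎

*Proof of Theorem 3.1.* Markov's inequality gives $z^{nm}_\alpha\le C\alpha^{-1/2}/k$. If $C_\alpha$ is large and $D_{nm}\le z^{nm}_\alpha$, Lemma 2.2 gives $W_2(\mu_X^n,\mu_Y^m)\le\Delta/2$. Then $W_2(\mu_X^n,\mu_X)$ or $W_2(\mu_Y^m,\mu_Y)$ is at least $\Delta/4$.

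By Lemma B.4, their squares have mean at most $\Delta^2/32$. One observation changes these squares by at most $4K/N$. McDiarmid's inequality finishes the proof. ∎

### A.2. Local changes of a colouring

For a colouring $\varepsilon$, fix optimal Kantorovich potentials $\varphi,\psi$ on $k\Omega$, with $\varphi(x)=\min_y(|x-y|^2-\psi(y))$ and conversely. Call $(x,y)$ a *contact pair* if $\varphi(x)+\psi(y)=|x-y|^2$.

Let $e(x)$ be one plus the largest length of a contact pair having $x$ at either end, and put $e_S=\sup_Se$. Then $|\nabla\varphi|,|\nabla\psi|\le2e$ almost everywhere.

For a cube $S$, let $\varepsilon^S$ be the colouring obtained by moving the plus signs of $\Gamma_S$ to the points of $\Gamma_S$ nearest to $c_S$, with ties ordered in a fixed way.

**Lemma A.1.** Let $S$ range over the dyadic cubes of side $R$ in $Q_0$.

(i) We have $\sum_{u\in\Gamma}e(u)^2\le C(N+H)$ and $\sum_Se_S\le CR^{1-1/d}R^{-d}(N+H)$.

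(ii) Rearranging the signs inside a set $V$ changes $H$ by at most $C(A+\sqrt{AB})$. Here $A=\sum_V|u-o|^2$ for any point $o$, and $B=\sum_Ve(u)^2$.

(iii) Let $\mathcal G_S$ be the event that $\Gamma_S$ has at least $M_S/(2K)$ plus signs. For large $R$,
$$H(\varepsilon^S)-H(\varepsilon)\ge cR^{d+2}\mathbf 1_{\mathcal G_S}-CR^{d+1}e_S .$$

*Proof.* (i) We use a standard consequence of monotonicity; compare Bouchitté, Jimenez and Rajesh (2007). Let $(x,y)$ be a contact pair of length $\rho$ with midpoint $o$. Every contact pair $(x',y')$ satisfies $\langle x-x',y-y'\rangle\ge0$, so $x'$ and $y'$ cannot both lie in $B(o,\rho/8)$.

Let $l(u)$ be the distance from $u$ to its nearest partner in an optimal plan. Then $l(u)\ge\rho/16$ on $\Gamma\cap B(o,\rho/16)$.

Put $f=\sum_u(1+l(u))\mathbf 1_{B(u,1)}$, so that $\|f\|_2^2\le C(N+H)$. By the above, its Hardy–Littlewood maximal function satisfies $\mathcal Mf\ge c\,e(x)$ on $B(x,e(x))$. The maximal inequality gives the first bound, and also
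$$\sum_Se_S^2\min(e_S,R)^d\le C(N+H).$$
For the second bound, treat the cubes with $e_S\le R^{1-1/d}$ trivially. By Cauchy–Schwarz, the others contribute at most $CR^{1/2-d}(N+H)$.

(ii) Let the permutation $\pi$ of $V$ move the signs. Pushing an optimal plan forward by $\pi$ raises its cost by at most $C\sum_V|\pi u-u|(|\pi u-u|+e(u))$.

For the other direction, keep the potentials and use
$$\varphi(u)-\varphi(\pi u)\le|\pi u-u|^2+2|\pi u-u|\,e(\pi u),$$
and the same inequality for $\psi$. Cauchy–Schwarz gives the claim.

(iii) Both potentials oscillate on $S$ by at most $\sigma=CRe_S$. So their dual value for $\varepsilon^S$ is at least $H(\varepsilon)-CR^d\sigma$.

On $\mathcal G_S$, the colouring $\varepsilon^S$ has only plus signs in a ball $B(c_S,2\rho)\subset S$ with $\rho=cR$. Let $x\in B(c_S,\rho)$ and $y\notin B(c_S,2\rho)$, and let $x'\in[x,y]$ be at distance $\rho$ from $x$. Then
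$$\varphi(x)+\psi(y)\le\sigma+|x'-y|^2\le\sigma+|x-y|^2-\rho^2.$$
We may therefore add $\rho^2-\sigma$ to $\varphi$ on $B(c_S,\rho)$ and remain feasible for $\varepsilon^S$. This ball contains at least $cR^d$ grid points. ∎

### A.3. Stability of the windows

**Lemma A.2.** Let $Q\subset k\Omega$ be a cube of side $l\ge C$, let $V\subset\Gamma$, and put $\lambda=|V|/M_Q$. Define
$$\rho(u)=1+\operatorname{dist}(u,\partial Q),\qquad\mathcal E=\sum_{u\in V\triangle\Gamma_Q}\rho(u)(l+\rho(u)).$$
Then for $0<\eta\le1$,
$$\mathcal T([V],\lambda[\Gamma_Q])\le C\big(\eta\,l^d+\eta^{-1}\mathcal E\log l\big).$$

*Proof.* For $1\le t\le l$, at most $Ctl^{d-1}$ grid points have $\rho\le2t$. If $\lambda\notin[\frac12,2]$, then $|V\triangle\Gamma_Q|\ge\frac12\max(|V|,M_Q)$, and half of these points have $\rho\ge cl$. So $\mathcal E\ge cl^2|V|$, and every plan costs at most $C\mathcal E$.

Now let $\lambda\in[\frac12,2]$. Leave the mass $(1-\eta)\min(1,\lambda)[V\cap\Gamma_Q]$ in place. The two remainders have mass at most $\eta M_Q+2|V\triangle\Gamma_Q|$, and the second dominates $\frac\eta2[\Gamma_Q]$.

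In both remainders, spread each $u\in\Gamma_Q$ uniformly over $Q\cap B(u,C)$, with $C$ so large that these sets cover $Q$. Spread each $u\notin Q$ over $Q\cap B(u,2\rho(u))$. This costs at most $C(\eta l^d+\mathcal E)$. The second remainder now has density at least $c\eta$ on $Q$.

We bound the $\dot H^{-1}$ norm of the difference, which is the spread version of
$$[V\setminus\Gamma_Q]-[\Gamma_Q\setminus V]-(\lambda-1)[\Gamma_Q].$$
Let $\int_Q\phi=0$ and $\|\nabla\phi\|_2\le1$. Poincaré's inequality gives $\|\phi\|_2\le Cl$. On a coordinate segment, $\sup\phi^2\le C(l^{-1}\int\phi^2+l\int\phi'^2)$. So the integral of $\phi^2$ over the layer of width $t$ along $\partial Q$ is at most $Ctl$.

Split $V\triangle\Gamma_Q$ into the classes $E_t=\{t\le\rho<\min(2t,l)\}$ for dyadic $t<l$, and $E_l=\{\rho\ge l\}$. Each class has $|E_t|\le Ctl^{d-1}$. Its spread version has density at most $C$ and lives in a layer of width $Ct$. It therefore contributes at most $C\sqrt{|E_t|\,tl}$ when tested against $\phi$.

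The term $(\lambda-1)[\Gamma_Q]$ contributes at most $C\sum_t|E_t|\,l^{1-d/2}$, which obeys the same bounds. By Cauchy–Schwarz the squared norm is at most $C\mathcal E\log l$. Now apply Lemma B.3. ∎

For a dyadic cube $Q$ of side $l$, let $Q(u)$ be the dyadic cube of side $l$ containing $u$. Define the *excess*
$$x_Q(u)=|u-c_Q|^2-|u-c_{Q(u)}|^2\ \ge\ l\operatorname{dist}(u,Q)+\operatorname{dist}(u,Q)^2.\tag{A.1}$$
The inequality is checked coordinate by coordinate. An optimal splitting minimises the total excess, also among fractional splittings.

Suppose that $V$ is split optimally, with sizes $r_Q$, among the subcubes $Q$ of side $l$ of a cube $P$. Let $\lambda=|V|/M_P$, and let $\pi$ be any plan from $[V]$ to $\lambda[\Gamma_P]$. Then the total excess is at most
$$C\int\big(l|u-v|+|u-v|^2\big)d\pi+C\,\mathcal T\Big(\sum_Q\lambda M_Q\delta_{c_Q},\sum_Qr_Q\delta_{c_Q}\Big).\tag{A.2}$$
To see this, compose the two plans and use
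$$x_Q(u)\le C\big(l|u-v|+|u-v|^2+|c_{Q(v)}-c_Q|^2\big).$$
For $Q=Q(v)$ this follows from $|u-c_{Q(v)}|\le|u-c_{Q(u)}|+2|u-v|$. Otherwise it follows from $|c_{Q(v)}-c_Q|\ge l$.

Since $\Gamma$ is separated, the first term of (A.2) can be made at most $Cl\,\mathcal T([V],\lambda[\Gamma_P])$. By leaving the common mass in place, it can also be made at most $Ck^2|V\triangle\Gamma_P|$.

**Lemma A.3.** Let $L$ and then $N$ be large, and put $\lambda_Q=N_Q/M_Q$. The total excess of the leaves in $Q_\pm$ has mean $o(N)$. Moreover, with sums over the blocks,
$$\mathbb E\sum_Q\mathcal T([V_Q],\lambda_Q[\Gamma_Q])\le CNL^{-1/20},\qquad\mathbb E\sum_Q|V_Q\triangle\Gamma_Q|\le CN/L,$$
$$\mathbb E\sum_Q\sum_{u\in V_Q}|u-c_Q|^{2.01}\le C_LN .$$

*Proof.* **Step 1: the roots.** For each point $u$ assigned to a root $Q\not\ni u$, draw an arrow from the root containing $u$ to $Q$. There is no directed cycle, since sending its points home would lower the cost. So the arrows form $\frac12\sum_Q|N_Q-M_Q|$ paths of bounded length. By (4.1), the mean number of misplaced points is at most $C\sqrt N$.

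By Lemma B.1 and (4.1), the second terms of (A.2), summed over the parents at one level, have mean at most
$$C\sum_{t\ge l\text{ dyadic}}t^2(k/t)^dt^{d/2}\le CNl^{-1/2}.$$
Hence the children of a root have mean total excess at most $Ck^2\sqrt N+CNl^{-1/2}\le CNl^{-1/2}$. Taking $l=\ell$ proves the first claim.

**Step 2: induction down the tree.** Let $\mathcal X_s$ be the total excess of the cubes of side $L_s$ in $Q_0$. We claim that
$$\mathbb E\mathcal X_s\le C_0NL_s^{-1/2}.\tag{A.3}$$
Step 1 gives this for $s=\bar s$. Assume it for some $s$.

Let $w_s$ count the points assigned at this level to a cube not containing them. By (M1) and (A.1), $w_s\le NL_s^{-9/8}+L_s^{-3/4}\mathcal X_s$.

A point of $\Gamma_Q\setminus V_Q$ is either misplaced at the roots, or assigned to a cube $Q'$ with $\operatorname{dist}(u,Q')\ge\operatorname{dist}(u,\partial Q)$. So the quantities $\mathcal E$ of Lemma A.2 satisfy
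$$\mathbb E\sum_Q\mathcal E_Q\le C\big(L_s\mathbb Ew_s+\mathbb E\mathcal X_s+k^2\sqrt N\big)\le C(1+C_0)NL_s^{-1/8}.$$
Lemma A.2 with $\eta=L_s^{-1/16}$ gives
$$\mathbb E\sum_Q\mathcal T([V_Q],\lambda_Q[\Gamma_Q])\le C(1+C_0)NL_s^{-1/20}.$$
If $s>1$, then (A.2) and $L_s=L_{s-1}^{40}$ give
$$\mathbb E\mathcal X_{s-1}\le C(1+C_0)NL_{s-1}^{-1}+CNL_{s-1}^{-1/2}.$$
This closes the induction if $C_0$ and then $L$ are large. The case $s=1$ gives the first two bounds for blocks.

**Step 3: the moment bound.** Let $Q$ be a block and let $u\in V_Q$ satisfy $|u-c_Q|\ge2\sqrt d\,L_s$. By (A.1), its excess at level $s$ is at least $|u-c_Q|^2/4$. All distances are at most $CL_{\bar s}^{40}$. So (A.3) bounds the last mean by
$$C_LN+CN\sum_sL_s^{0.4}L_s^{-1/2}\le C_LN.\qquad∎$$

### A.4. Proof of Lemma 4.1

Let $\Sigma$ be the union of the windows of the paired leaves. Condition on $\zeta$, on all counts $N_Q$, and on the observations in the paired leaves. The other observations are exchangeable. So off $\Sigma$, the colouring $\varepsilon$ is uniform given its number of plus signs.

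Define $\varepsilon^0$ on $\Sigma$ as the restriction of an independent uniform colouring. Off $\Sigma$, obtain it from $\varepsilon$ by flipping uniformly chosen signs, as few as are needed to restore the total $n$. Then $\varepsilon^0$ has the null law.

For a union $A$ of pairs, consider the number of plus signs in its windows. Under either colouring it has mean $nM_A/N$ and variance at most $CM_A$. In particular, the mean number of flips is at most $C\sqrt N$.

We now transport $[\varepsilon=1]$ to $[\varepsilon^0=1]$. Leave the unflipped points off $\Sigma$ in place. In both measures, move each point of $\Sigma$ to the centre of the leaf in $Q_-$ of its pair, and move the flipped points to one such centre. By Lemma A.3, the mean cost is at most
$$o(N)+C\ell^2\,\mathbb E|\Sigma|+Ck^2\sqrt N\le o(N)+C\ell^3k^{d-1}\le(Cb^3+o(1))N .$$
By Lemma B.1, the remaining transport between centres has mean cost at most $CN\ell^{-1/2}+Ck^2\sqrt N=o(N)$.

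The minus signs are treated in the same way. The triangle inequality gives
$$\mathbb E\Big(\sqrt{H(\varepsilon)}-\sqrt{H(\varepsilon^0)}\Big)^2\le(Cb^3+o(1))N.$$
Cauchy–Schwarz and Lemma 2.1 finish the proof. ∎

### A.5. Oscillating marks

This section shows that if no switch helps, then the mean cost is almost invariant under local rearrangements of signs. It uses constraints of cyclical monotonicity along long cycles.

**Lemma A.4.** Any $r\ge4$ distinct non-collinear points can be numbered $u_1,\dots,u_r$ so that the following holds for both cycles $\gamma=(1\,2\dots r)$ and $\gamma=(1\,2\dots r{-}1)$. There are $y_1,\dots,y_r$ whose optimal assignments to these points are exactly $y_i\mapsto u_i$ and $y_i\mapsto u_{\gamma i}$.

*Proof.* After a generic projection we may work in the plane. Given heights $v_i$, let $\operatorname{Arg}(y)$ be the set of maximisers of $\langle y,u_i\rangle-v_i$. Call $\{i,i'\}$ an edge if it equals some $\operatorname{Arg}(y)$. By perturbing $y$, each endpoint of an edge is then also a set $\operatorname{Arg}(y)$.

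Suppose that $\gamma$ is a cycle of edges. Choose $y_i$ with $\operatorname{Arg}(y_i)=\{i,\gamma i\}$. By duality, an assignment is optimal exactly when it sends each $y_i$ into $\operatorname{Arg}(y_i)$, which leaves the two stated ones. It therefore suffices to find heights and a Hamiltonian cycle in which the two neighbours of some vertex are adjacent. That vertex gets the number $r$.

Put a vertex of the convex hull at the origin, with height zero. After a rotation, write the other points as $(a_i,1)/b_i$ with $b_i>0$. They lie on $\kappa\ge2$ rays, ordered by $a_i$. Give them the heights $(Ba_i^2+\eta_i)/b_i$.

For $\lambda\ge0$ and $x\in\mathbb R$, let $x'$ be the minimum of
$$Ba_i^2-xa_i+\eta_i+\lambda b_i .$$
Then $\operatorname{Arg}(x,x')$ consists of the minimisers, together with the origin exactly when $\lambda=0$.

On ray $s$, list the points outwards, so that $b_1>b_2>\cdots$. Choose $s-1<\lambda_1<\lambda_2<\dots<s$ and put $\eta_{i+1}-\eta_i=\lambda_i(b_i-b_{i+1})$. As $\lambda$ crosses $(s-1,s)$, the minimiser of $\eta_i+\lambda b_i$ on this ray moves outwards one point at a time.

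For large $B$ and $\lambda\in[0,\kappa]$, a suitable $x$ selects any one ray or any two consecutive rays. This gives the following edges:

* the origin and the innermost point of each ray;
* consecutive points of a ray;
* the innermost point of ray $s+1$ and each point of ray $s$;
* the outermost point of ray $s$ and each point of ray $s+1$.

Start at the origin, go outwards along the rays $1,\dots,\kappa-1$ in turn, and return inwards along ray $\kappa$. This is a Hamiltonian cycle. If ray $\kappa$ has one point and ray $\kappa-1$ has several, the outermost point of ray $\kappa-1$ has adjacent neighbours. In every other case the outermost point of ray $\kappa$ does. ∎

Now let $(\zeta,V,n_+,G)$ be a random element with these properties.

* The set $V$ is a finite subset of a fixed countable set in $\mathbb R^d$. Put $J=|V|$.
* The function $G$ is defined on the sign patterns on $V$ with $n_+$ plus signs. It has zero average, and $\mathbb E[J^2\max|G|]<\infty$.
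* The variable $\zeta$ has a Gamma law. Given $\zeta$, $J$ is Poisson with mean $\zeta$. Given $J$, the triple $(V,n_+,G)$ is independent of $\zeta$.

Let $w$ be a uniformly random list of $J$ signs with $n_+$ plus signs. For marks $y=(y_1,\dots,y_J)$, put the sign $w_i$ on the point of $V$ optimally assigned to $y_i$. Let $G[y]$ be the value of $G$ on this pattern.

**Lemma A.5.** Suppose that $\mathbb E[\mathbf 1_I(\zeta)G[y]]\ge0$ for every switch $(I,p,q)$, where $y_i$ has density $p$ or $q$ according to $w_i$.

Fix $j$, and fix centres $\tilde c_S$ and sizes $r_S$ with sum $j$ such that each possible $V$ of size $j$ has a unique optimal splitting $(V_S)$. Fix $S$ and a non-collinear set $U$ with $|U|=r_S=r\ge4$.

Let $\varepsilon$ be a uniform pattern on $V$ with $n_+$ plus signs. Let $\operatorname{osc}_S$ be the oscillation of $G$ over the rearrangements of $\varepsilon$ inside $V_S$. Let $\varepsilon^\sharp$ be a rearrangement inside $U$ determined by $\varepsilon|_U$. Then
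$$\mathbb E\big[\mathbf 1\{J=j,V_S=U\}(G(\varepsilon^\sharp)-G(\varepsilon))\big]\le C_r\,\mathbb E\big[\mathbf 1\{J=j,V_S\ne U\}\operatorname{osc}_S\big].$$

*Proof.* **Step 1: mean jumps vanish.** Let $\xi=(\xi_1,\dots,\xi_j)\ne0$, let $\mathcal I=\{i:\xi_i\ne0\}$, and let $A\subset\mathcal I$. Let $\chi_1,\dots,\chi_j$ be smooth compactly supported densities. We show that
$$\mathbb E\Big[\mathbf 1\{J=j\}\prod_{i\in A}w_i\int_{\xi^\perp}\big(G[y+0\xi]-G[y-0\xi]\big)\prod_i\chi_i(y_i)\,dy\Big]=0,\tag{A.4}$$
where $\pm0\xi$ denotes one-sided limits.

Take $\lambda_i>0$ with sum one, amplitudes $|a_i|<\lambda_i$, and phases $\theta_i$. Put
$$f=\sum_i\lambda_i\chi_i,\qquad g_i(x)=a_i\chi_i(x)\cos(t\langle\xi_i,x\rangle+\theta_i).$$
Let $p$ and $q$ be the densities proportional to
$$f+\sum_{i\in\mathcal I}g_i\qquad\text{and}\qquad f+\sum_{i\in\mathcal I\setminus A}g_i-\sum_{i\in A}g_i .$$
The normalising constants are $1+O(t^{-2})$ as $t\to\infty$.

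Given $(V,w,G)$, the function $G[y]$ is constant on each of finitely many polyhedral cones. Apply the divergence theorem on each cone. Then apply the Riemann–Lebesgue lemma on the cone and on its facets not orthogonal to the frequency. For smooth compactly supported $F$ and $\xi'\ne0$, this gives
$$t\int G[y]F(y)\cos(t\langle\xi',y\rangle+\theta')\,dy\longrightarrow-\frac{\sin\theta'}{|\xi'|}\int_{\xi'^\perp}\big(G[y+0\xi']-G[y-0\xi']\big)F(y)\,dy .$$
Expand the joint density of the marks. The term without cosines gives the average of $G$, which is zero. Every other term is a sum of integrals of the displayed form, with $\theta'$ a signed sum of the $\theta_i$.

To pass to the limit under the mean, change the density of one mark at a time from $f$ to $p$ or $q$. As a function of that mark, the assignment is constant on at most $J$ convex cells. Integration along lines shows that $p-f$ and $q-f$ have integral $O(1/t)$ over every convex set, uniformly. So the conditional mean of $tG[y]$ is $O(J^2\max|G|)$.

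It follows that $t\,\mathbb E[\mathbf 1_I(\zeta)G[y]]\to\mathbb E[\mathbf 1_I(\zeta)\mathcal L_J]$. Here $\mathcal L_i$ is a homogeneous polynomial of degree $i$ in $(\lambda,a)$ and an odd trigonometric polynomial in $\theta$. The limit is non-negative and odd in $\theta$, so it is zero.

Since $I$ is arbitrary, $\sum_i\mathcal L_i\zeta^i/i!=0$ for almost every $\zeta>0$. Thus $\mathcal L_j=0$, and by homogeneity it vanishes for all $(\lambda,a)$. By exchangeability of $w$, the coefficient of
$$\prod_{i\in\mathcal I}a_i\prod_{i\notin\mathcal I}\lambda_i\,\sin\Big(\sum_{i\in\mathcal I}\theta_i\Big)$$
in $\mathcal L_j$ is a non-zero multiple of the left side of (A.4). This proves (A.4).

**Step 2: choice of the jump.** Divide the $j$ indices into groups of the prescribed sizes, with $1,\dots,r$ in group $S$. Number $U$ as in Lemma A.4, and let $\gamma$ be one of its two cycles. Put $\xi_i=u_i-u_{\gamma i}$ for $i\le r$, and $\xi_i=0$ otherwise.

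Let $\chi_i$ be the law of the centre of the group of $i$ plus $\tau y_i'$. For $i\le r$, take $y_i'$ with a smooth density that is positive at the point $y_i$ of Lemma A.4 and supported very near it. Give all other $y'_i$ one common density. Since $\sum_i\xi_i=0$, the hyperplane becomes $\langle\xi,y'\rangle=0$.

Normalise the integral in (A.4) and let $\tau\to0$, using dominated convergence. In the limit, each group is assigned to its part of the optimal splitting. Crossing the hyperplane changes only the assignment inside $V_S$. If $V_S=U$, it exchanges the assignments $i\mapsto u_i$ and $i\mapsto u_{\gamma i}$. Otherwise it changes $G$ by at most $\operatorname{osc}_S$.

Let $\mathrm{err}$ be the mean on the right side of the lemma, and put
$$T(A)=\mathbb E\Big[\mathbf 1\{J=j,V_S=U\}\,G(\varepsilon)\prod_{i\in A}\varepsilon(u_i)\Big].$$
We have shown that $|T(A)-T(\gamma A)|\le\mathrm{err}$ whenever $A$ lies in the support of $\gamma$.

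**Step 3: symmetry.** Suppose that $r-1\in A$ and $r\notin A$. The short cycle followed by the inverse of the long one replaces $r-1$ by $r$ and fixes the rest of $A$. Together with rotations, these moves connect all subsets of the same size. So $|T(A)-T(A')|\le2^r\,\mathrm{err}$ whenever $|A|=|A'|$.

By Fourier inversion on $\{\pm1\}^U$, the function
$$\tilde T(v)=\mathbb E\big[\mathbf 1\{J=j,V_S=U,\varepsilon|_U=v\}G(\varepsilon)\big]$$
changes by at most $2^r\,\mathrm{err}$ when $v$ is rearranged. The left side of the lemma equals $\sum_v(\tilde T(v^\sharp)-\tilde T(v))$. ∎

### A.6. Proof of Lemma 4.2

We choose $R$ and then $L$ at the end. Suppose that no $g$ works for them. Then there is a sequence of situations satisfying the hypotheses, with $N\to\infty$, in which no switch gains more than $o(1)$. The value of $\ell$ plays no role below.

**Step 1: a typical block.** By Lemmas A.1(i) and A.3, property (M2) and Markov's inequality, some block $Q$ without a switch satisfies
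$$\mathbb E\,\mathcal T([V_Q],\lambda_Q[\Gamma_Q])\le CL^{d-1/20},\quad\mathbb E|V_Q\triangle\Gamma_Q|\le CL^{d-1},\quad\mathbb E\sum_{V_Q}|u-c_Q|^{2.01}\le C_L,\tag{A.5}$$
$$\mathbb E\sum_{V_Q}e(u)^2\le CL^d,\qquad\mathbb E\sum_Se_S\le C(L/R)^dR^{1-1/d}.\tag{A.6}$$
From now on $S$ ranges over the subcubes of $Q$ of side $R$. We may also require that at most $CL^{d-1/40}$ points of $\Gamma_Q$ lie within $L^{-1/40}$ of their faces.

Given the counts and the colouring off $V_Q$, the colouring of $V_Q$ is uniform with its number $n_+$ of plus signs. Let $G$ be $(H-h)_+$ as a function of this pattern, minus its average. A switch $(I,p,q)$ on $Q$ changes $\mathbb E(H-h)_+$ by exactly $\mathbb E[\mathbf 1_I(\zeta_Q)G[y]]$.

The count $N_Q$ is beta-binomial, and all its moments are bounded in $N$. Lemma A.1(ii), (A.5), (A.6) and Hölder's inequality show that $N_Q^2\max|G|$ is bounded in $L^{1+\eta}$ for some $\eta>0$. It is therefore uniformly integrable.

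**Step 2: passage to a limit.** Put the origin at $c_Q$, and number the grid points by their distance from it. Pass to a subsequence along which:

* each numbered point converges;
* each $\Gamma_S$, with its order by distance from $c_S$, is a fixed list of indices;
* $(\zeta_Q,V_Q,n_+,G)$ converges in law, with $V_Q$ read as a set of indices.

Tightness follows from Step 1. The limit points are distinct, and for large $R$ the limit of each $\Gamma_S$ is not collinear.

Given all Gamma variables and $N_Q$, the law of $(V_Q,n_+,G)$ does not involve $\zeta_Q$. Given the Gamma variables, $N_Q$ is binomial with parameters $N$ and $\omega_Q$, and $N\omega_Q/\zeta_Q\to1$ in probability. So the limit has the properties listed before Lemma A.5.

For fixed $p,q$ and a fixed set of indices, the assignment probabilities converge, because the limiting optimum is a.s. unique. By uniform integrability, the limit satisfies the hypothesis of Lemma A.5.

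**Step 3: the subcubes.** For each $j$, fix integers $r_S(j)\ge0$ with sum $j$ and $\sum_S|r_S(j)-M_S|=|j-M_Q|$. Split $V_Q$ optimally into parts $V_S$ of sizes $r_S(N_Q)$. Use generic centres $\tilde c_S$ near $c_S$, so that every limiting window has a unique splitting. For each fixed set of indices, the splitting is then eventually constant.

Sum Lemma A.5 over $S$ and over those $j$ with $r_S(j)=M_S$. Along the subsequence this gives
$$\mathbb E\sum_{S:V_S=\Gamma_S}\big(G(\varepsilon^S)-G(\varepsilon)\big)\le C_R\,\mathbb E\sum_{S:V_S\ne\Gamma_S}\operatorname{osc}_S+o(1).\tag{A.7}$$

By (A.2), (4.1) and (A.5), the splitting has mean total excess at most
$$CRL^{d-1/20}+CL^2\,\mathbb E|N_Q-M_Q|+1\le CRL^{d-1/20}.$$
The term $1$ covers the change of centres, if they are close enough to the $c_S$.

A point of $V_S\setminus S$ lies outside $Q$, or lies within $L^{-1/40}$ of a face, or has excess at least $RL^{-1/40}$. Each such point spoils at most two cubes, and each point of $\Gamma_Q\setminus V_Q$ spoils one. Hence
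$$\mathbb E\,\#\{S:V_S\ne\Gamma_S\}\le CL^{d-1/40}.\tag{A.8}$$
Since $|u-c_S|^2\le x_S(u)+CR^2$, it follows that
$$\mathbb E\sum_{S:V_S\ne\Gamma_S}\sum_{u\in V_S}|u-c_S|^2\le C_RL^{d-1/40}.$$
By Lemma A.1(ii), (A.6) and Cauchy–Schwarz, the right side of (A.7) is at most $C_RL^{d-1/80}+o(1)$.

**Step 4: the contradiction.** By convexity,
$$G(\varepsilon^S)-G(\varepsilon)\ge\mathbf 1\{H(\varepsilon)>h\}\big(H(\varepsilon^S)-H(\varepsilon)\big).$$
Given $N_Q$, the signs on $V_S$ are a sample without replacement from the $N$ signs. Chebyshev's inequality gives $\mathbb P(V_S=\Gamma_S,\ \mathcal G_S\text{ fails})\le CR^{-d}$.

By Lemma A.1(iii), (A.6) and (A.8), the left side of (A.7) is at least
$$L^dR^2\Big(c\big(\beta-CR^{-d}-CR^dL^{-1/40}\big)-CR^{-1/d}\Big).$$
Choose $R$ large in terms of $\beta$, and then $L$ large. This expression is then at least $c\beta L^dR^2/2$ and exceeds $C_RL^{d-1/80}+1$. That contradicts (A.7). ∎

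### A.7. Proof of Theorem 3.2

Run Algorithm 1 with $\beta/4$ in place of $\beta$. We realise the top-down assignment by separating scales, in the spirit of Carlier, Galichon and Santambrogio (2010).

Consider an observation with mark $y$ in the leaf $Q^{(r)}$, whose ancestors are $Q^{(1)}\supset\dots\supset Q^{(r)}$. Place it at
$$\frac1{Ck}\sum_{i=1}^r\tau^{i-1}c_{Q^{(i)}}+\tau^ry,$$
using the slightly moved centres. For large $C$ and small $\tau$, this defines for each $\zeta$ two smooth densities supported inside the unit ball.

The objective in Definition 1.2 is a polynomial in $\tau$. Maximising its coefficients in lexicographic order is exactly the top-down rule. So, for fixed $N$, the Brenier ranks give the colouring of Section 4 with probability tending to one as $\tau\to0$. By (4.2), we can fix $\tau$ so that $\mathbb P(Nk^2D_{nm}^2>h_0-\delta N)<\beta/3$.

For small $\tau$, the clusters belonging to different roots are at distance at least $c$. The two laws give the cluster of $Q_-$ masses that differ by $\sum\vartheta$, summed over the pairs.

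There are at least $c(k/\ell)^{d-1}$ pairs, and each paired leaf has $M_Q\ge c\ell^d$, which grows as a power of $N$. With probability tending to one, all paired leaves have $\zeta_Q\ge M_Q/2$ and the sum of all $\zeta_Q$ is at most $2N$. On this event,
$$W_2^2(\mu_X,\mu_Y)\ge c\sum\vartheta\ge c\,\ell/k\ge c\,bN^{-2/(3d)}.$$
Fix a value of $\zeta$ in this event for which the conditional probability of $\{Nk^2D^2_{nm}>h_0-\delta N\}$ is at most $\beta/2$.

Finally, mix both laws with the uniform law on the ball, with weight $N^{-2}$. This makes the densities positive, and changes the distance and the probability by $O(1/N)$.

By Lemma 2.1, $Nk^2(z_\alpha^{nm})^2=h_0+o(N)$ and $h_0\le CN$. Hence, for small $c_*$ and large $N$,
$$h_0-\delta N\le(1-c_*)^2Nk^2(z_\alpha^{nm})^2.\qquad∎$$

## Appendix B. Auxiliary results

**Lemma B.1 (Dyadic bound; compare Weed and Bach, 2019, Proposition 1).** Let $a,a'$ be measures of equal mass on a set of diameter at most $Cl_1$, and let $l_0\le l_1$ be dyadic. Then
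$$\mathcal T(a,a')\le Cl_0^2\,a(\mathbb R^d)+C\sum_{l_0\le l\le l_1}l^2\sum_{Q\text{ of side }l}|a(Q)-a'(Q)|,$$
with sums over dyadic sides and cubes. The first term can be dropped if each cube of side $l_0$ contains at most one point of the joint support.

This follows by matching as much mass as possible inside each cube, from the smallest cubes upwards.

**Lemma B.2 (Carlier, Delalande and Mérigot, 2024, Corollary 2.2).** If $\psi$ is convex and 1-Lipschitz on $\mathbb R^d$, then for all $\rho,\eta>0$,
$$\int_{B(0,\rho)}\operatorname{diam}\big(\partial\psi(B(x,\eta))\big)^2dx\le C_d(\rho+4\eta)^{d-1}\eta .$$

**Lemma B.3 (Peyre, 2018, Corollary 3).** Let $a,a'$ be measures of equal mass on an open cube, and let $a$ have density at least $\rho>0$. Then
$$\mathcal T(a,a')\le\frac4\rho\,\sup\Big\{\Big|\int\phi\,d(a-a')\Big|^2:\ \int|\nabla\phi|^2dx\le1\Big\}.$$

**Lemma B.4 (Fournier and Guillin, 2015, Theorem 1).** For $d\ge5$ and any law $\mu$ on the unit ball, the empirical measure satisfies $\mathbb EW_2^2(\mu^n,\mu)\le C_dn^{-2/d}$.

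**Lemma B.5 (Generic centres).** Fix a countable set of distinct points. For almost every choice of finitely many centres, each finite subset has a unique optimal splitting with any prescribed sizes.

Indeed, two different optimal splittings give a cyclic exchange of distinct points $u_i$ among distinct centres $c_i$ with $\sum_i\langle c_i,u_i-u_{i+1}\rangle=0$. These are countably many non-trivial linear conditions on the centres.
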